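# Topological Obstructions to Unbiased Local Sampling on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** The number of sample points in a Euclidean ball of radius $\varepsilon$ on a $q$-dimensional data manifold is asymptotically normal around its flat value if $N\varepsilon^{q+4}\to0$. This restriction suppresses a bias caused jointly by the density and the curvature. We ask for which closed manifolds the embedding and the density can be chosen so that the two contributions cancel everywhere. In dimension three only the sphere is possible. Among orientable four-manifolds, exactly $S^4$, $\mathbb{CP}^2$, $S^2\times S^2$ and connected sums of copies of $S^1\times S^3$ are possible. In dimensions at least five we give a necessary and sufficient condition for large classes of simply connected manifolds; it excludes some exotic spheres. The main tool is a new curvature inequality for manifolds with a nonzero spin$^c$ index, in particular for all closed symplectic manifolds.

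**Keywords:** Manifold Learning, Asymptotic Bias, Second Fundamental Form, Dirac Operator, Surgery

## Introduction

Many methods for data on a manifold begin by collecting the sample points in a small Euclidean ball. The simplest statistic of such a neighborhood is the number of its points. Yanovich (2016, Theorem 3) proves a central limit theorem for this number, centered at the value it would have for a flat support with locally constant density. The theorem assumes $N\varepsilon^{q+4}\to0$ in order to suppress a bias of relative order $\varepsilon^2$.

This bias has two sources, the variation of the density and the bending of the support, and they can have opposite signs. The present paper asks on which closed manifolds they can cancel at every point. Both the density and the embedding, in any codimension, may be chosen.

The bias itself is known. Karp and Pinsky (1989) computed it for constant density, Coifman and Lafon (2006) gave an expansion for smooth kernels, and Dutta *et al.* (2026) gave the form used here. It is described by the Schrödinger operator of a quantum particle confined to the support (da Costa, 1982). Kowalski and Preiss (1987) studied hypersurfaces whose small balls have exactly Euclidean volume.

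The potential of this operator is $|H|^2-2|II|^2$, where $II$ is the second fundamental form and $H$ is its trace. The question is therefore related to pinching. The homology vanishing theorems that go back to Lawson and Simons (1973) use pointwise bounds $|II|^2\le |H|^2/(q-k)$ with $k\le q/2$ (Onti and Vlachos, 2021; Vlachos, 2025; 2026). They reach the constant $1/2$ only for $q\le4$. We treat this constant in every dimension, and our obstructions require only a spectral inequality.

Known spin$^c$ estimates bound the scalar curvature by a norm of the curvature of a line bundle (Hitchin, 1974; Goette and Semmelmann, 1999; Cecchini *et al.*, 2026). In our inequality the line bundle is eliminated. The result extends the classical inequality between the scalar and $*$-scalar curvatures of an almost Kähler metric, in spectral form, to arbitrary metrics.

Section Local Sampling Problem states the question, and Section Results Description comments on the answer. The assumptions and theorems follow in Sections Data Model and Main Results. Section Some Definitions and Lemmas lists the tools, and Section Proof of Main Theorems combines them. Section Conclusion records the open cases. The lemmas are proved in Appendices A and B.

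## Local Sampling Problem

Let $X_1,\dots,X_N$ be a sample with density $p_\mu$ on a $q$-dimensional manifold $\mathbb X\subset\mathbb R^p$. Let $N_\varepsilon(X)$ be the number of sample points within Euclidean distance $\varepsilon$ of $X\in\mathbb X$, and let $V_q$ be the volume of the unit $q$-ball. The statistic in the central limit theorem is:

$$Z_N(X)=\frac{N_\varepsilon(X)-N\varepsilon^qV_q\,p_\mu(X)}{\sqrt{N\varepsilon^qV_q\,p_\mu(X)}}$$

Let $S=|H|^2-|II|^2$ be the scalar curvature and $\Delta=\operatorname{div}\nabla$. Define:

$$Q=|H|^2-2|II|^2=S-|II|^2,\qquad L=-4\Delta+Q \tag{1}$$

Let $\lambda(\mathbb X)$ be the lowest eigenvalue of $L$. These definitions also apply to immersions.

We call the model $(\mathbb X,p_\mu)$ *unbiased* if $Lp_\mu\equiv0$. By Lemma 1 below, this means that the bias of relative order $\varepsilon^2$ vanishes at every point. A closed connected manifold $M$ is *admissible* if it is diffeomorphic to the support of an unbiased model. The problem is to find the admissible manifolds.

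## Results Description

Theorem 1 is an elementary reduction: the restriction $N\varepsilon^{q+4}\to0$ can be relaxed at every point exactly for unbiased models, and a given support carries such a model exactly when $\lambda=0$. Theorem 2 is the index obstruction. Theorem 3 shows that, for simply connected manifolds with torsion-free $H_2$, this obstruction and the classical $\alpha$-invariant are the only obstructions to $\lambda>0$. Theorem 4 treats low dimensions.

The main idea is in the proof of Theorem 2. A nonzero index gives harmonic spinors for *every* connection on the line bundle. A fixed point argument selects a connection whose harmonic spinors carry almost no current. The curvature of the line bundle can then be removed from the Lichnerowicz formula. The two identities for the current used in this step are versions of the Gordon decomposition and of Takabayasi's vorticity relation from quantum mechanics.

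The constructions adapt the surgeries of Gromov and Lawson (1980) and Lawson and Michelsohn (1984), and use the bordism theorems of Stolz (1992; 1994). Botvinnik and Labbi (2014) apply such a scheme to other curvature conditions. In dimension four we combine the descent method of Schoen and Yau (1979) with isotropic curvature, as in the pointwise results of Vlachos (2025; 2026). The conformal change used there is of the type found in Gursky and LeBrun (1998) and Chodosh and Li (2026).

## Data Model

For the support and the sample we assume:

- M1. $\mathbb X\subset\mathbb R^p$ is a smooth closed connected submanifold of dimension $q\ge1$.
- S1. The sample points are independent with a common distribution $\mu$.
- S2. The measure $\mu$ has a smooth positive density $p_\mu$ with respect to Riemannian volume.

For the radius $\varepsilon=\varepsilon(N)$ we use the conditions of Yanovich (2016):

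- P1. $\varepsilon\to0$.
- P2. $N\varepsilon^q\to\infty$.
- P3. $N\varepsilon^{q+4}\to0$.

*Note 1.* Yanovich (2016) works in a single chart. On a sufficiently small chart the Dirichlet eigenvalues of $L$ are positive, so $Lu=0$ always has a positive solution. The question is thus global, which is the reason for M1.

## Main Results

**Theorem 1 (the role of P3).** *Assume M1, S1-S2 and P1-P2.*

*(a) If $Lp_\mu(X)\ne0$, then $Z_N(X)$ converges in distribution to $N(0,1)$ if and only if P3 holds. If $Lp_\mu(X)=0$, this convergence holds whenever $N\varepsilon^{q+8}\to0$.*

*(b) The minimum of $\max_{\mathbb X}|Lp_\mu/p_\mu|$ over all densities satisfying S2 is $|\lambda(\mathbb X)|$. In particular, $\mathbb X$ supports an unbiased model if and only if $\lambda(\mathbb X)=0$. The density is then unique.*

The *spin$^c$ indices* of a closed oriented manifold $M$ are the numbers:

$$\langle \hat A(M)e^{c/2},[M]\rangle,\qquad c\in H^2(M;\mathbb Z),\quad c\equiv w_2(M)\pmod 2 \tag{2}$$

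They vanish in odd dimensions. For spin $M$, let $\alpha(M)\in KO_q(\mathrm{pt})$ be its real Dirac index.

Write $R_{jklm}$ for the curvature tensor in an orthonormal frame, with $R_{1212}$ a sectional curvature. Repeated indices are summed. Define the continuous function:

$$S^*=\max\left\{\tfrac12R_{jklm}s_{jk}s_{lm}:\ s^T=-s,\ \|s\|_{\rm op}\le1\right\} \tag{3}$$

Call $\mathbb X\subset\mathbb R^p$ *even* if all nondegenerate critical points of all functions $X\mapsto|X-Z|^2$, $Z\in\mathbb R^p$, have even index. By Morse theory, an even submanifold is simply connected and has no integral homology in odd degrees. It is also *taut*, meaning that every such function that is Morse is perfect mod 2.

**Theorem 2 (index obstruction).** *Let $M$ be a closed connected oriented manifold with a nonzero spin$^c$ index.*

*(a) For every Riemannian metric on $M$, the lowest eigenvalue of $-4\Delta+S-S^*$ is at most zero.*

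*(b) Every embedding of $M$ in a Euclidean space has $\lambda\le0$. If $\lambda=0$, its image is even.*

**Corollary 1.** *A closed symplectic manifold has no embedding with $2|II|^2<|H|^2$ everywhere. If it is admissible, it is simply connected and has no homology in odd degrees.*

**Theorem 3 (high dimensions).** *Let $M$ be closed and simply connected, with $q\ge5$ and $H_2(M;\mathbb Z)$ torsion-free. The following are equivalent:*

*(i) $M$ has a Euclidean embedding with $2|II|^2<|H|^2$ everywhere.*

*(ii) $M$ has a Euclidean embedding with $\lambda>0$.*

*(iii) All spin$^c$ indices of $M$ vanish, and $\alpha(M)=0$ if $M$ is spin.*

*These conditions imply that $M$ is admissible. They are equivalent to admissibility if $H_2(M;\mathbb Z)=0$, or if $M$ has nonzero homology in some odd degree. The latter case includes all odd $q$.*

**Theorem 4 (low dimensions).**

*(a) For $q\le2$, the only unbiased models are round two-spheres with the uniform density.*

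*(b) A closed connected three-manifold is admissible if and only if it is diffeomorphic to $S^3$.*

*(c) A closed connected orientable four-manifold is admissible if and only if it is diffeomorphic to $S^4$, $\mathbb{CP}^2$, $S^2\times S^2$ or a connected sum of copies of $S^1\times S^3$.*

*Note 2.* Admissibility depends on the smooth structure. The standard $S^9$ is admissible, while the exotic nine-spheres with $\alpha\ne0$ (Hitchin, 1974) are not. It is also more restrictive than positive scalar curvature. The manifolds $\mathbb{RP}^3$, $\mathbb{CP}^2\#\mathbb{CP}^2$ and $\mathbb{CP}^3\#(S^3\times S^3)$ carry such metrics, yet for every embedding and every density P3 is necessary on a nonempty open set.

## Some Definitions and Lemmas

### Small Balls

Let $B_\varepsilon(X)$ be the Euclidean ball centered at $X\in\mathbb X$.

**Lemma 1 (Dutta *et al.*, 2026, Theorem 6).** *Under M1 and S2:*

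$$\mu(B_\varepsilon(X))=V_q\varepsilon^q\left(p_\mu(X)-\frac{\varepsilon^2}{8(q+2)}Lp_\mu(X)+O(\varepsilon^4)\right)$$

*Note 3.* Every positive-dimensional adjoint orbit of a compact connected Lie group is unbiased, with an invariant inner product and the uniform density. This is the local form of the theorem of Duistermaat and Heckman (1982). Indeed, $|\cdot-X|^2$ is a component of a moment map of a torus fixing $X$. By the equivariant Darboux theorem it is a quadratic form in symplectic coordinates near $X$. The Riemannian and symplectic volumes are invariant, hence proportional. Thus $\mu(B_\varepsilon(X))$ is exactly proportional to $\varepsilon^q$ for small $\varepsilon$. In particular, $\mathbb{CP}^n$ and $S^2\times S^2$ are admissible, and equality occurs in Theorem 2.

### Curvature Comparison

**Lemma 2.** *On $\mathbb X$ we have $S^*\le|II|^2$, that is, $Q\le S-S^*$. If equality holds everywhere, then $\mathbb X$ is even.*

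### Harmonic Spinors with Small Current

Let $\mathbb S$ be a spin$^c$ spinor bundle with a fixed spin$^c$ connection $\nabla$ over a closed Riemannian manifold (Lawson and Michelsohn, 1989). We use Hermitian Clifford matrices, so that $\gamma_j\gamma_k+\gamma_k\gamma_j=2\delta_{jk}$. Put $\gamma_{jk}=\frac i2[\gamma_j,\gamma_k]$. For a real one-form $a$, let:

$$\nabla^a=\nabla+ia,\qquad D^a=\gamma_j\nabla^a_j$$

A *tuple* $\Psi=(\psi_1,\psi_2,\dots)$ is a section of $\mathbb S\otimes\ell^2$. With $\langle\cdot,\cdot\rangle$ the real part of the Hermitian product, define:

$$u=|\Psi|,\qquad w=u^2,\qquad \sigma_{jk}=\langle\gamma_{jk}\Psi,\Psi\rangle,\qquad J_k=\langle\nabla^a_k\Psi,i\Psi\rangle$$

The one-form $J$ is the *current*. Call $(a,\Psi)$ a *harmonic pair* if $a$ is measurable, $\Psi$ is in the Sobolev space $H^1$, and:

$$\int w=1,\qquad\int w|a|^2<\infty,\qquad D^a\Psi=0$$

Quotients by $w$ or $u$ are set to zero where $w=0$.

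**Lemma 3.** *Every harmonic pair satisfies:*

$$\int\left(4|\nabla u|^2+(S-S^*)u^2\right)\le4\int\frac{|J|^2}{w}$$

**Lemma 4.** *Suppose that $\ker D^a\neq0$ for every smooth real one-form $a$. Then the infimum of $\int|J|^2/w$ over harmonic pairs is zero.*

### Construction of Embeddings

Let $\mathcal P$ be the class of closed manifolds, possibly disconnected, that have a Euclidean embedding with $Q>0$. An immersion $f$ with $Q>0$ suffices: replace it by $(f,\delta f_0)$, where $f_0$ is an embedding and $\delta$ is small. An *$\mathbb{HP}^2$-bundle* will have structure group $PSp(3)$. Bases of bundles are closed manifolds and may be points.

**Lemma 5.** *A closed connected manifold with an embedding satisfying $\lambda>0$ is admissible.*

**Lemma 6.** *Total spaces of $\mathbb{HP}^2$-bundles, and of linear $S^m$-bundles with $m\ge3$, belong to $\mathcal P$.*

**Lemma 7.** *The class $\mathcal P$ is closed under surgeries of codimension at least four.*

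**Lemma 8.** *A manifold satisfying the hypotheses and condition (iii) of Theorem 3 is obtained by surgeries of codimension at least four from a disjoint union of the total spaces in Lemma 6.*

### Weighted Minimizers

In the next two lemmas $\mathbb X$ is closed, connected and immersed, and $v>0$ is the lowest eigenfunction of $L$.

**Lemma 9.** *If $q=3$ and $\lambda(\mathbb X)\ge0$, then $\mathbb X$ is simply connected.*

**Lemma 10.** *Let $\Sigma\subset\mathbb X$ be a closed connected two-sided hypersurface that is a stable critical point of $\int_\Sigma v^2$. Then $\lambda(\Sigma)\ge\lambda(\mathbb X)$, where $\Sigma$ is regarded as immersed in $\mathbb R^p$.*

## Proof of Main Theorems

We repeatedly use the following fact. Adding a continuous, nonnegative, nonzero function to a potential strictly increases the lowest eigenvalue.

*Proof of Theorem 1.* The variable $N_\varepsilon(X)$ is binomial. Its success probability tends to zero and its mean tends to infinity. Hence $Z_N-\mathbb EZ_N$ converges to $N(0,1)$, and $Z_N$ has this limit exactly when $\mathbb EZ_N\to0$. By Lemma 1:

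$$\mathbb EZ_N(X)=\sqrt{\frac{V_qN\varepsilon^{q+4}}{p_\mu(X)}}\left(-\frac{Lp_\mu(X)}{8(q+2)}+O(\varepsilon^2)\right)$$

This proves (a). If $v>0$ is the lowest eigenfunction, then $\int vLp_\mu=\lambda\int vp_\mu$. Thus $\lambda$ is a weighted mean of $Lp_\mu/p_\mu$. This ratio is constant when $p_\mu$ is proportional to $v$. Since the lowest eigenvalue is simple, (b) follows. ∎

*Proof of Theorem 2.* Choose a spin$^c$ structure for which (2) is nonzero. By the Atiyah-Singer theorem, $\ker D^a\ne0$ for every smooth $a$. Lemmas 3 and 4 show that the infimum of the Rayleigh quotient of $-4\Delta+S-S^*$ is at most zero. This is (a).

By Lemma 2, $\lambda\le0$. If $\lambda=0$, the fact above forces $Q\equiv S-S^*$, and Lemma 2 shows that the image is even. ∎

*Proof of Corollary 1.* A symplectic $2n$-manifold has a spin$^c$ class $c$ and an integral class $x$ of degree two with $x^n\ne0$. The index of $c+2kx$ is a polynomial of degree $n$ in $k$, so Theorem 2 applies. ∎

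*Proof of Theorem 3.* Clearly (i) implies (ii). For every embedding, the conformal Laplacian satisfies:

$$-\frac{4(q-1)}{q-2}\Delta+S\ \ge\ L+|II|^2$$

Since $II\not\equiv0$, the condition $\lambda\ge0$ gives a conformal metric of positive scalar curvature. If $M$ is spin, then $\alpha(M)=0$ (Hitchin, 1974). Together with Theorem 2, this shows that (ii) implies (iii). Lemmas 6-8 show that (iii) implies (i), and Lemma 5 gives admissibility.

Conversely, let $M$ be admissible. As just shown, $\alpha(M)=0$ if $M$ is spin. If $H_2=0$, then $M$ is spin and its only index is the $\hat A$-genus, which vanishes with $\alpha$. If $M$ has homology in an odd degree, no embedding is even, so all indices vanish by Theorem 2. ∎

*Proof of Theorem 4.* (a) For a curve, $Q=-|II|^2\not\equiv0$, so $\lambda<0$. For a surface, $Q$ is $-2$ times the squared norm of the trace-free part of $II$. Hence $\lambda=0$ exactly when the surface is totally umbilic, that is, a round sphere. Then $L=-4\Delta$, and the density is constant.

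(b) Necessity follows from Lemma 9 and Perelman's solution of the Poincaré conjecture (Morgan and Tian, 2007). Sufficiency follows from Lemmas 5 and 6.

(c) The listed manifolds are admissible by Note 3 and Lemmas 5-7. Conversely, let $\lambda(\mathbb X)=0$.

If $Q\equiv S-S^*$, then $\mathbb X$ is taut and simply connected by Lemma 2. Such a four-manifold is diffeomorphic to $S^4$, $\mathbb{CP}^2$ or $S^2\times S^2$ (Thorbergsson, 1983; Gorodski, 2006, Theorem 1).

Otherwise $-4\Delta+S-S^*$ has positive lowest eigenvalue. The lowest eigenfunction of a slightly smaller smooth potential is then a smooth $f>0$ with $(-4\Delta+S-S^*)f>0$. The isotropic curvature of an orthonormal frame is:

$$K=R_{1313}+R_{1414}+R_{2323}+R_{2424}-2R_{1234}$$

Taking $s=e^1\wedge e^2+e^3\wedge e^4$ in (3) gives $2K\ge S-S^*$. Since $K$ equals $S/3$ plus a component of the Weyl tensor, the metric $f^2g$ has isotropic curvature $f^{-3}(-2\Delta f+Kf)>0$.

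By Chen *et al.* (2012), a closed four-manifold with positive isotropic curvature is a connected sum of copies of $S^4$, $\mathbb{RP}^4$ and quotients $(S^3\times\mathbb R)/G$. Here $G$ is a discrete cocompact group of isometries acting freely. Orientability excludes $\mathbb{RP}^4$. For a summand of the last kind, let $G_0$ be the finite kernel of the action of $G$ on $\mathbb R$. We claim that $G_0$ is trivial.

Let $G'\subset G$ be the subgroup, of index at most two, that acts on $\mathbb R$ by translations. Its preimage under the retraction $\pi_1\mathbb X\to G$ defines a finite cover $\mathbb X'$ with $\lambda(\mathbb X')=0$. The translations define a homomorphism $\theta:\pi_1\mathbb X'\to\mathbb Z$ that is nonzero on $G'$.

Minimize the weighted area of Lemma 10 in the integral homology class dual to $\theta$. This is area minimization for a conformal metric. In dimension four the minimizer is a sum of disjoint smooth oriented stable hypersurfaces, with multiplicities (Federer, 1969). By Lemmas 10 and 9, they are simply connected.

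Cutting along them gives an action of $\pi_1\mathbb X'$ on a Bass-Serre tree with trivial edge stabilizers. Since $\theta$ is the intersection number with the minimizer, it vanishes on vertex stabilizers. If $G_0$ were nontrivial, it would fix exactly one vertex. The group $G'$ normalizes $G_0$ and would fix that vertex too. This contradicts $\theta|_{G'}\ne0$ and proves the claim.

Thus $G$ is infinite cyclic or infinite dihedral. In the dihedral case, an involution acting freely has the form $(x,t)\mapsto(-x,t_0-t)$, which reverses orientation. Hence $G=\mathbb Z$, and the summand is $S^1\times S^3$. ∎

## Conclusion

The topology of the support can make P3 necessary, whatever the embedding and the sampling density. We determined when this happens in dimensions at most three, for orientable four-manifolds, and for the simply connected classes in Theorem 3.

The classification is not complete in general. Under the hypotheses of Theorem 3, the remaining manifolds have a nonzero index and no homology in odd degrees. Their unbiased embeddings must be taut, and adjoint orbits give examples, but we do not list them all. Nonorientable four-manifolds are also not classified, nor are manifolds of dimension at least five with nontrivial fundamental group or with torsion in $H_2$.

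## Appendix A. Lemmas from Differential Geometry

For a vector-valued symmetric bilinear form $A$, put $Q(A)=|\operatorname{tr}A|^2-2|A|^2$. This expression is additive under orthogonal splittings of the target.

### Curvature Comparison

*Proof of Lemma 2.* Let $A_\nu$ be the shape operators of any orthonormal normal basis. For $s$ as in (3), the Gauss equation gives:

$$\tfrac12R_{jklm}s_{jk}s_{lm}=\sum_\nu\langle A_\nu s,sA_\nu\rangle\le\sum_\nu|A_\nu s|\,|sA_\nu|\le|II|^2$$

Equality forces $A_\nu s=sA_\nu$ and $|sA_\nu|=|A_\nu|$ for every normal $\nu$. Then $s$ restricts to a skew isometry of each eigenspace of $A_\nu$ with nonzero eigenvalue. Such eigenspaces therefore have even dimension. At a critical point $X$, the Hessian of $|\cdot-Z|^2$ is $2(I-A_{Z-X})$, so its index is even. ∎

### Construction of Embeddings

*Proof of Lemma 5.* Assume $0\in\mathbb X$, and let $e$ be a unit tangent vector there. Consider the embeddings:

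$$f_t(X)=\left(X,\ tn^{-1}\sin(n\langle X,e\rangle)\right),\qquad0\le t\le1$$

As $n\to\infty$, the dilated image $nf_1(\mathbb X)$ converges smoothly on compact sets to the product of a sine curve and $\mathbb R^{q-1}$. On this product $Q$ is minus the squared curvature of the curve, a periodic function with negative mean. A cutoff function at a large scale $R$ has gradient energy $O(R^{q-2})$ and potential energy at most $-cR^q$, with $c>0$. Hence $\lambda(f_1)<0$ for large $n$. By continuity, $\lambda(f_t)=0$ for some $t$. ∎

*Proof of Lemma 6.* The unit sphere $S^m$ has $Q=m(m-2)>0$. Embed $\mathbb{HP}^2$ as the standard $PSp(3)$-orbit in the trace-free quaternionic Hermitian matrices, scaled to have sectional curvatures in $[1,4]$. Then $S=128$, and the coordinates are eigenfunctions of $-\Delta$ with eigenvalue $24$. Thus $|H|^2=8\cdot24$ and $Q=2S-|H|^2=64$.

In both cases the fiber $\Phi$ lies in an orthogonal representation of the structure group. Embed the associated vector bundle in a trivial bundle by fiberwise linear isometries $\iota_b$, and let $f$ embed the base. Consider the embedding $(b,z)\mapsto(Rf(b),\iota_bz)$. In base coordinates rescaled by $R$, it converges locally in $C^2$ to the product of a linear space and $\Phi$ as $R\to\infty$. The convergence is uniform in the base point, up to translations. Hence $Q>0$ for large $R$. ∎

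*Proof of Lemma 7.* Let $M\subset\mathbb R^p$ have $Q_M>0$. Let $S^k\subset M$ be a framed sphere with $m=q-k-1\ge3$. Form $W$ by attaching the corresponding handle to the top of $M\times[-1,2]$, and extend its core disk down by $S^k\times[0,2]$.

Immerse $W$ in a Euclidean space so that the immersion is the product embedding on $M\times[-1,1]$. To do so, extend the product embedding of $M\times[-1,3/2]$ to a smooth map. Then append an embedding of $W$ multiplied by a function that is zero on $M\times[-1,1]$ and one outside $M\times[-1,5/4]$.

Consider the tube of radius $\delta$ around the core in $W$. Its Euclidean second fundamental form is $\pm\delta^{-1}\Pi\,n+O(1)$, where $n$ is a unit normal and $\Pi$ is a projection of rank $m$. On this tube:

$$Q=m(m-2)\delta^{-2}+O(\delta^{-1})>0$$

for small $\delta$. It remains to join the tube to $M\times\{0\}$.

Let $r$ be the distance to $S^k$ in $M$, and consider the hypersurface $\{(X,t):(r(X),t)\in\Gamma\}$ for a plane curve $\Gamma$. Let $y$ be the sine of the angle between $\Gamma$ and the $r$-axis. Write the curvature of $\Gamma$ as $by/r$; where $\Gamma$ is a graph over $r$, it equals $-dy/dr$. The shape operator in $M\times\mathbb R$ is:

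$$\frac yr\operatorname{diag}\left(-b,\ \Pi+O(r)\right)$$

The remaining part of the Euclidean second fundamental form is a restriction of that of $M\times\mathbb R$. It contributes $Q_M+O(y^2)$. For $|b|\le1/4$ we obtain:

$$Q=Q_M+\frac{y^2}{r^2}\left(m(m-2)-2mb-b^2+O(r)\right) \tag{4}$$

Here $m(m-2)-2mb-b^2\ge23/16$. Thus (4) is positive for $r\le r_1$, where $r_1>0$ is small and independent of $\delta$.

Take $y=(\delta/r)^{1/5}$ on $[\delta,r_1]$, so that $b=1/5$. On $[r_1,2r_1]$, multiply this function by a fixed cutoff, and let $t=0$ for $r\ge2r_1$. The cutoff part tends to $M\times\{0\}$ in $C^2$ as $\delta\to0$, so it also has $Q>0$.

At $r=\delta$ the curve is vertical, and its height $\int y(1-y^2)^{-1/2}dr$ tends to zero with $\delta$. Continue it vertically into the tube. At the junction, write $r$ as a function of $t$ and smooth the jump of its second derivative on a short interval. This keeps $|b|\le1/4$. The resulting hypersurface of $W$ is the surgered manifold and has $Q>0$. ∎

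### Weighted Minimizers

Put $\phi=2\log v$. The equation $Lv=\lambda v$ becomes:

$$2\Delta\phi=Q-\lambda-|\nabla\phi|^2 \tag{5}$$

For a unit tangent vector $e$, let $E=e^\perp\subset T\mathbb X$ and $\beta=II(e,\cdot)|_E$. The Gauss equation gives:

$$Q-2\operatorname{Ric}(e,e)=Q(II|_E)-|II(e,e)|^2-2|\beta|^2 \tag{6}$$

*Proof of Lemma 9.* Suppose that $\pi_1\mathbb X\ne1$. A closed nonorientable three-manifold has infinite fundamental group, since its Euler characteristic is zero. So in every case there is a noncontractible orientation-preserving loop. Minimize $\int e^\phi d\ell$ in its free homotopy class.

Let $e$ be the unit tangent of the minimizer. The first variation gives $k:=\nabla_ee=(\nabla\phi)^\perp$. For sections $Z$ of $E$, the second variation gives:

$$0\le\int e^\phi\left(|\nabla^\perp_eZ|^2-R(e,Z,e,Z)+\operatorname{Hess}\phi(Z,Z)-\langle k,Z\rangle^2\right)$$

Let $E_1,E_2$ be a periodic orthonormal frame of $E$ that rotates at rate $\omega$ relative to parallel transport. Sum the inequality over $Z=e^{-\phi/2}E_i$. Use (5) and the identity $\operatorname{tr}_E\operatorname{Hess}\phi=\Delta\phi-\phi''+|k|^2$. This yields:

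$$0\le\int\left(4\omega^2+Q-2\operatorname{Ric}(e,e)-|k|^2\right)$$

Since $E$ has rank two, $Q(II|_E)\le0$. The Euclidean curvature $\kappa$ of the loop satisfies $\kappa^2=|k|^2+|II(e,e)|^2$. Hence (6) gives:

$$\int(\kappa^2+2|\beta|^2)\le4\int\omega^2 \tag{7}$$

Let $\Theta\in[-\pi,\pi]$ be the holonomy angle of $E$. We may choose $\omega=-\Theta\kappa/\int\kappa$. By the Fenchel-Borsuk theorem, $\int\kappa\ge2\pi$, with equality only for a convex plane curve. Thus $|\omega|\le\kappa/2$, and (7) forces $\beta=0$, $|\Theta|=\pi$ and planarity.

When $\beta=0$, parallel sections of $E$ are also parallel in the normal bundle of the loop in $\mathbb R^p$. For a plane curve this bundle has trivial holonomy. Therefore $\Theta=0$, a contradiction. ∎

*Proof of Lemma 10.* Let $e$ and $A$ be the unit normal and the shape operator of $\Sigma$ in $\mathbb X$. The mean curvature vector of $\Sigma$ in $\mathbb X$ equals $(\nabla\phi)^\perp$. By (5):

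$$\operatorname{Hess}\phi(e,e)=\tfrac12\left(Q-\lambda-|\nabla_\Sigma\phi|^2+(\operatorname{tr}A)^2\right)-\Delta_\Sigma\phi$$

Stability means that, for every smooth $f$:

$$0\le\int_\Sigma e^\phi\left(|\nabla f|^2+(\operatorname{Hess}\phi(e,e)-\operatorname{Ric}(e,e)-|A|^2)f^2\right)$$

Substitute $f=e^{-\phi/2}\psi$ and integrate the term with $\Delta_\Sigma\phi$ by parts. The terms with tangential derivatives become:

$$|\nabla\psi|^2+\psi\langle\nabla\psi,\nabla_\Sigma\phi\rangle-\tfrac14\psi^2|\nabla_\Sigma\phi|^2\le2|\nabla\psi|^2$$

The other terms equal $\frac12\psi^2(Q-\lambda-2\operatorname{Ric}(e,e)+Q(A))$. By (6) they are at most $\frac12\psi^2(Q_\Sigma-\lambda)$, since $Q_\Sigma=Q(II|_E)+Q(A)$. Thus $\int_\Sigma(4|\nabla\psi|^2+Q_\Sigma\psi^2)\ge\lambda\int_\Sigma\psi^2$. ∎

## Appendix B. Proofs of the Remaining Lemmas

### Spinor Identities

For smooth $a$, the curvature of $\nabla^a$ is $i(F^a_{jk}-\frac14R_{jklm}\gamma_{lm})$. Here $F^a=F+da$ for a fixed real two-form $F$. Let $\Psi$ be a smooth tuple with finitely many nonzero components, and put $U_j=\langle\nabla_j^a\Psi-\gamma_jD^a\Psi,\Psi\rangle$. The Lichnerowicz formula and differentiation of $J$ give, respectively:

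$$\operatorname{div}U=|\nabla^a\Psi|^2-|D^a\Psi|^2+\tfrac14Sw-\tfrac12F^a_{jk}\sigma_{jk} \tag{8}$$

$$\nabla_jJ_k-\nabla_kJ_j=F^a_{jk}w-\tfrac14R_{jklm}\sigma_{lm}+2\langle\nabla^a_k\Psi,i\nabla^a_j\Psi\rangle \tag{9}$$

For any harmonic pair, $\gamma_jD^a\Psi=0$ gives $\nabla_j^a\Psi=i\gamma_{jk}\nabla_k^a\Psi$. Since $\gamma_{jk}$ is Hermitian:

$$J_j=\langle\gamma_{jk}\nabla_k\Psi,\Psi\rangle=\tfrac12\nabla_k\sigma_{jk} \tag{10}$$

For $j\ne k$ the matrix $\gamma_{jk}$ has square one, in every orthonormal frame. Hence the skew form $s=\sigma/w$ satisfies $\|s\|_{\rm op}\le1$.

*Proof of Lemma 3.* First take $a$ and $\Psi$ as in (8), without assuming $D^a\Psi=0$. For $\delta>0$, put $\chi=w/(w+\delta)$ and $\tau=\sigma/(w+\delta)$. Multiply (8) by $\chi$ and (9) by $\tau_{jk}/2$, add, and integrate by parts. The terms with $F^a$ cancel, leaving:

$$\begin{aligned}0=\int\Big[&\chi\left(|\nabla^a\Psi|^2-|D^a\Psi|^2+\tfrac14Sw\right)-\tfrac18R_{jklm}\tau_{jk}\sigma_{lm}\\&+\tau_{jk}\langle\nabla_k^a\Psi,i\nabla_j^a\Psi\rangle+U_j\nabla_j\chi+J_k\nabla_j\tau_{jk}\Big]\end{aligned} \tag{11}$$

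By the product rule, the integrand is a continuous function of $(\Psi,\nabla^a\Psi)$. It is bounded by $C(|\Psi|^2+|\nabla^a\Psi|^2)$, with $C$ independent of $a$ and $\delta$. Thus (11) extends by approximation, first to all $\Psi\in H^1$ and then to all $a\in L^2(w\,dV)$.

Now let $(a,\Psi)$ be a harmonic pair, and let $\delta\to0$ by dominated convergence. The integrand vanishes where $w=0$. Elsewhere $\chi\to1$, $\nabla\chi\to0$ and $\tau\to s$. With $\xi=\nabla u$ and $\zeta=J/u$, formula (10) gives:

$$J_k\nabla_j\tau_{jk}\to-2|\zeta|^2-2s_{jk}\xi_j\zeta_k$$

Write $\nabla_k^a\Psi=(\xi_k+i\zeta_k)\Psi/u+\Xi_k$, where $\Xi_k$ is complex orthogonal to $\Psi$. Then:

$$\begin{aligned}|\nabla^a\Psi|^2+s_{jk}\langle\nabla_k^a\Psi,i\nabla_j^a\Psi\rangle={}&|\xi|^2+|\zeta|^2+2s_{jk}\xi_j\zeta_k\\&+\left(|\Xi|^2+s_{jk}\langle\Xi_k,i\Xi_j\rangle\right)\end{aligned}$$

The last bracket is nonnegative because $\|s\|_{\rm op}\le1$. The mixed terms cancel, and the curvature terms in the limit of (11) are at least $(S-S^*)w/4$. Therefore:

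$$0\ge\int\left(|\xi|^2-|\zeta|^2+\tfrac14(S-S^*)w\right)$$

This is the assertion. ∎

### Choice of the Connection

*Proof of Lemma 4.* Consider a smooth harmonic pair with finitely many components. Integrate (8), use $F^a=F+da$, and apply (10). This gives:

$$\int\left(|\nabla^a\Psi|^2-2\langle a,J\rangle\right)=\int\left(\tfrac12F_{jk}\sigma_{jk}-\tfrac14Sw\right)\le C \tag{12}$$

The constant $C$ depends only on the metric and on $\nabla$. Fix $\eta>0$. We construct a harmonic pair with $\int|J|^2/w\le C\eta$.

*First step: a fixed point.* Let $b_1,b_2,\dots$ be a $C^0$-dense sequence of smooth real one-forms. Let $K_n$ be the convex hull of $0,b_1,\dots,b_n$. A harmonic pair defines a convex polynomial of degree at most two on the span of $K_n$:

$$P_\Psi(b)=\int\left(2\langle b,J\rangle+\eta w|b|^2\right)$$

For $a\in K_n$, let $\mathcal G(a)$ be the set of polynomials obtained from harmonic pairs $(a,\Psi)$ with finitely many components. It is nonempty by hypothesis. It is convex, because the concatenated tuple $(\sqrt t\,\Psi,\sqrt{1-t}\,\Psi')$ gives $tP_\Psi+(1-t)P_{\Psi'}$.

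The graph of $\mathcal G$ is compact. Indeed, $\dim\ker D^a$ is bounded on $K_n$, say by $d$. A constant unitary change of components preserves $w$ and $J$ and leaves at most $d$ nonzero components. By elliptic estimates, the harmonic pairs with $a\in K_n$ and $d$ components form a compact set in $C^1$.

Let $\mathcal C$ be the convex hull of all the sets $\mathcal G(a)$. The set $K_n\times\mathcal C$ is finite-dimensional, compact and convex. On it consider the correspondence:

$$(a,P)\longmapsto\left(\operatorname{argmin}_{K_n}P\right)\times\mathcal G(a)$$

It has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. We obtain a harmonic pair $(a_n,\Psi_n)$ in which $a_n$ minimizes $P_{\Psi_n}$ on $K_n$. By (12):

$$\int\left(|\nabla^{a_n}\Psi_n|^2+\eta w_n|a_n|^2\right)-P_{\Psi_n}(b)\le C,\qquad b\in K_n \tag{13}$$

*Second step: passage to the limit.* Taking $b=0$ shows that $u_na_n$ is bounded in $L^2$ and that $\int|\nabla\Psi_n|^2\le C_\eta$.

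Let $\varphi_1,\varphi_2,\dots$ be an orthonormal eigenbasis of $\nabla^*\nabla$, with eigenvalues $\kappa_1\le\kappa_2\le\cdots$. After a unitary change of components given by Gram-Schmidt, the $m$-th component of $\Psi_n$ is orthogonal to $\varphi_1,\dots,\varphi_{m-1}$, for every $m$. The components numbered $m$ and higher then have total squared $L^2$ norm at most $C_\eta/\kappa_m$, which tends to zero.

By Rellich's theorem, a subsequence of $\Psi_n$ converges to a tuple $\Psi$ strongly in $L^2$, almost everywhere, and weakly in $H^1$. In particular, $\int w=1$. We may also assume that $u_na_n$ converges weakly in $L^2$ to a one-form $h$. Put $a=h/u$.

On $\{u>0\}$, the tuples $\Psi_n/u_n$ converge boundedly almost everywhere. Hence $a_n\Psi_n=(u_na_n)(\Psi_n/u_n)$ converges weakly there to $a\Psi$. On $\{u=0\}$, we have $\nabla\Psi=0$ almost everywhere. Thus $D^a\Psi=0$, and $(a,\Psi)$ is a harmonic pair.

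By (10), $J_n\to J$ weakly in $L^1$. So (13) gives $-P_\Psi(b_m)\le C$ for every $m$. Since $J/w\in L^2(w\,dV)$, the inequality extends by density to every $b\in L^2(w\,dV)$. Taking $b=-J/(\eta w)$ gives $\int|J|^2/w\le C\eta$. ∎

### Bordism

*Proof of Lemma 8.* Let $r$ be the rank of $H_2(M;\mathbb Z)$. Since $H^3(M;\mathbb Z)$ is torsion-free, $w_2$ has an integral lift. Expression (2) is a polynomial in $c$ that vanishes on a coset of $2H^2$, so it vanishes identically. Hence:

$$\langle\hat A(M)z,[M]\rangle=0 \tag{14}$$

for every polynomial $z$ in classes of degree two.

*Dimensions five and six.* For $q=5$, the manifold is $S^5$ or a connected sum of linear $S^3$-bundles over $S^2$ (Barden, 1965). For $q=6$, its diffeomorphism type is determined by $b_3$, the group $H^2$ with its cubic form, $w_2$ and $p_1$ (Wall, 1966; Jupp, 1973). By (14), the cubic form and $p_1$ vanish. Thus $M$ is a connected sum of copies of $S^6$, $S^3\times S^3$ and linear $S^4$-bundles over $S^2$. A connected sum is a surgery of codimension $q$, so both cases are settled. Assume from now on that $q\ge7$.

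*A bordism criterion.* Put $Y=(\mathbb{CP}^\infty)^r$ and, if $r\ge1$, write $Y=\mathbb{CP}^\infty\times Y'$. Let $T_*(Y)\subset\Omega_*^{Spin}(Y)$ be the subgroup represented by $\mathbb{HP}^2$-bundles whose map to $Y$ factors through the base. We use two published results:

- $T_*(\mathrm{pt})=\ker\alpha$ (Stolz, 1992; Kreck and Stolz, 1993).
- The natural map $\Omega_*^{Spin}(Y)/T_*(Y)\to ko_*(Y)$ is an isomorphism after localization at 2 (Stolz, 1994).

For our $Y$, this map is also injective after inverting 2. Indeed, the Atiyah-Hirzebruch spectral sequences then lie in even degrees and collapse. Both theories of $Y$ are free over their coefficient rings, and a basis maps to a basis. The kernel on $\Omega_*^{Spin}(Y)[\frac12]$ is therefore $\ker\alpha\cdot\Omega_*^{Spin}(Y)[\frac12]$, which lies in $T_*(Y)[\frac12]$. So the map is injective integrally.

Next, the reduced groups $\widetilde{ko}_*(Y)$ are torsion-free. To see this, use the splitting:

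$$ko_*(Y)=ko_*(Y')\oplus\widetilde{ko}_*(\mathbb{CP}^\infty\wedge Y'_+)$$

Filter $\mathbb{CP}^\infty$ by the spaces $\mathbb{CP}^{2k}$. The successive quotients are $\Sigma^{4k-4}\mathbb{CP}^2$, and Wood's theorem gives $ko\wedge\mathbb{CP}^2\simeq\Sigma^2ku$. Their contributions are even shifts of $ku_*(Y')$, which is free and lies in even degrees. The second summand is therefore torsion-free, and induction on $r$ applies.

Rationally, the $ko$-class of $[M_1,h]\in\Omega_*^{Spin}(Y)$ is determined by the numbers $\langle\hat A(M_1)h^*z,[M_1]\rangle$, $z\in H^*(Y;\mathbb Q)$. We conclude that $[M_1,h]\in T_*(Y)$ whenever these numbers and $\alpha(M_1)$ vanish.

*Application to $M$.* Choose a basis $x_1,\dots,x_r$ of $H^2(M;\mathbb Z)$, with $x_1\equiv w_2$ if $M$ is not spin. It defines a map $M\to Y$. If $M$ is spin, the criterion and (14) show that $M$ is spin bordant over $Y$ to an $\mathbb{HP}^2$-bundle.

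If $M$ is not spin, let $\mathcal L$ be the Hopf bundle on the first factor of $Y$. Use bordism over $Y$ with a spin structure on the sum of the tangent bundle and the pullback of $\mathcal L$. The Thom space of $\mathcal L$ is $Y/Y'$. The Pontryagin-Thom construction therefore identifies this bordism group with the kernel of $\Omega^{Spin}_{q+2}(Y)\to\Omega^{Spin}_{q+2}(Y')$. A class $[M_1,h]$ in the kernel corresponds to the zero set of a transverse section of $h^*\mathcal L$.

For the class corresponding to $M$, the invariant $\alpha(M_1)$ and the numbers not involving $x_1$ vanish, because the class lies in this kernel. The other numbers vanish by (14):

$$\langle\hat A(M_1)x_1z,[M_1]\rangle=\left\langle\hat A(M)\frac{x_1/2}{\sinh(x_1/2)}z,[M]\right\rangle=0$$

So $[M_1,h]\in T_{q+2}(Y)$. Represent it by an $\mathbb{HP}^2$-bundle and pull the section back from the base. Its zero set is again an $\mathbb{HP}^2$-bundle.

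*Handles.* In both cases we have a $B$-bordism $W$ between $M$ and an $\mathbb{HP}^2$-bundle $M_0$, possibly empty. Here $B=BSpin\times Y$, with the appropriate map to $BO$. The map $M\to B$ is an isomorphism on $\pi_1$ and $\pi_2$, and $\pi_3B=0$.

Since $\dim W\ge8$, interior surgery below the middle dimension makes $W\to B$ 4-connected (Kreck, 1999, Proposition 4). The pair $(W,M)$ is then 3-connected. A $j$-connected bordism pair with $j\le\dim W-4$ has a handle decomposition without handles of index at most $j$ (Wall, 1971).

Reading this decomposition from $M_0$, we see only handles of index at most $q-3$. A handle of index zero adds a sphere $S^q$. Every other handle performs a surgery on some $S^k$ with $k\le q-4$. ∎
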